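# REGRESSOR ATOMS AND THE COMPUTATIONAL COST OF ADVERSARIAL-MOMENT ESTIMATION IN NONPARAMETRIC IV REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper bounds the adversarial-moment risk of nonparametric instrumental-variable (IV) mean, expectile, and quantile regression by $n^{-\zeta/(d_{\max}+2\zeta)}$, up to logarithms. Here $\zeta$ is the Hölder smoothness and $d_{\max}$ is the larger of the regressor and instrument dimensions $d$ and $p$. That bound concerns exact minimizers of a nonconvex criterion. We determine how much of it survives a limit on running time, for bounded estimators and under the same smoothness, tail, and density assumptions. For means, a linear program attains the rate. For quantiles and noncentral expectiles, the answer depends on the largest atom of the regressor. If there are no atoms, a polynomial-time estimator attains the rate. If arbitrary atoms are allowed, then under the randomized Gap Exponential Time Hypothesis (Gap-ETH) the best worst-case rate in polynomial time is exactly $(\log n)^{-\zeta/d-\zeta/p}$, even when $d=p=1$. If atoms have mass at most $n^{-\nu}$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the original rate is attainable in polynomial time if and only if $\nu\ge\max(\zeta,p)/(d_{\max}+2\zeta)$. All results concern moment risk rather than structural error.

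## 1 INTRODUCTION

An instrument $Z$ restricts the relationship between an outcome $Y$ and an endogenous regressor $X$ through an equation $\mathbb E[\vartheta^s\{Y-f_0(X)\}\mid Z]=0$. Mean, expectile, and quantile regression at level $\tau\in(0,1)$ use the scores

$$\vartheta^m(u)=u,\qquad \vartheta^e(u)=u+(2\tau-1)|u|,\qquad \vartheta^q(u)=\tau-\mathbf 1\{u\le0\}.$$

Anonymous (2027), henceforth the source paper, measures a fitted function by its largest moment violation over a Hölder ball of critics. Its Theorem 4.1 gives one polynomial rate for all three scores. It assumes exact global minimization and leaves the theory of finite-step training open.

We ask whether any efficient procedure can have the same guarantee. Zhu (2018) showed that minimizing the sample criterion of linear IV quantile regression is NP-hard when the number of regressors grows. That result does not answer the question, because the dimensions here are fixed and a good estimator need not minimize any criterion. Our contributions are:

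- **A polynomial-time estimator for atomless regressors.** It attains the source paper's rate for expectiles and quantiles. It needs no link condition, good starting point, or smoothness of the first stage.

- **The exact rate when atoms are unrestricted.** For quantiles and noncentral expectiles, time $2^{O(L)}$ suffices for risk $L^{-\zeta/d-\zeta/p}$, down to the statistical error. Under Gap-ETH, no bounded estimator improves this order. Thus the common rate cannot be extended to any polynomial-time training method.

- **The threshold between the two cases.** Suppose atoms have mass at most $\omega$. Polynomial time then adds an error of at most $\omega^{\min(1,\zeta/p)}$, up to logarithms. For the two nonlinear scores, this exponent is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $\zeta<p$, we obtain the joint dependence on $L$ and $\omega$ up to constants under Gap-ETH.

### 1.1 Paper organization

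Section 2 defines the models, Section 3 constructs the estimators, and Section 4 states the results. Related work, technical definitions, and complete proofs are in Appendices A–E.

## 2 Preliminaries

We observe $n$ independent copies of $(Y,X,Z)\in\mathbb R\times[0,1]^d\times[0,1]^p$, with empirical measure $P_n$. The structural and critic classes are the Hölder balls $\mathcal F^*=\mathcal H^\zeta([0,1]^d,B_0)$ and $\mathcal G^*=\mathcal H^\zeta([0,1]^p,B_0)$. Fix a score $s$ and write

$$\vartheta_f=\vartheta^s\{Y-f(X)\},\qquad M(f)=\mathbb E(\vartheta_f\mid Z),\qquad \mathcal L(f)=\sup_{g\in\mathcal G^*}|\mathbb E\{\vartheta_f\,g(Z)\}|.$$

Put $d_{\max}=\max(d,p)$ and $\varepsilon_n=n^{-\zeta/(d_{\max}+2\zeta)}$. The parameters $\zeta,\tau,B_0$ are fixed rationals. Implicit constants may depend on the fixed model parameters, but not on $n$, the law, or the atom bound $\omega$ below.

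**Definition 2.1 (Model).** For $\omega\in[0,1]$, the class $\mathcal P_s(\omega)$ consists of the laws satisfying the following conditions.

1. The equation $M(f_0)=0$ has a solution $f_0\in\mathcal F^*$, unique up to $P_X$-null sets.
2. For $s\in\{m,e\}$, $\mathbb E\{\exp(Y^2/K_Y^2)\mid Z\}\le2$. For $s=q$, the law of $Y$ given $(X,Z)$ has a density bounded by $M_0$.
3. $\mathbb P(X=x)\le\omega$ for every $x$.

The class $\mathcal P_s(1)$ is the model of the source paper's Theorem 4.1, and $\mathcal P_s(0)$ is its atomless submodel. As in that paper, **estimators take values in $[-B_0,B_0]$**. They may be randomized and discontinuous. Their worst-case risk is

$$\mathfrak R_n(\widehat f,\omega)=\sup_{P\in\mathcal P_s(\omega)}\mathbb E\,\mathcal L(\widehat f).$$

**Running time.** A *budget* is an integer sequence $L_n$, computable in time $n^{O(1)}$, with $L_n\ge\log_2n$ and $L_{n+1}\le2L_n$ for large $n$. An estimator has budget $L_n$ if $\widehat f(x)$ can be computed from the sample and $x$, to within $2^{-L_n}$, in time $2^{O(L_n)}$. Polynomial time is the case $L_n=\lceil\log_2n\rceil$. Appendix B specifies how real inputs are read.

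**Complexity assumptions.** An instance of Gap-3SAT$(D,\gamma)$ is a 3-CNF formula with $N$ variables, each occurring in at most $D$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma N$ clauses. It is NP-hard for some constants $D$ and $\gamma>0$ (Papadimitriou & Yannakakis, 1991; Arora et al., 1998).

**Assumption 2.2 (Randomized Gap-ETH).** *For some $D,\gamma,c_*>0$, no randomized algorithm solves Gap-3SAT$(D,\gamma)$ in time $O(2^{c_*N})$ with error probability at most $1/3$.*

This is the hypothesis of Dinur (2016) and Manurangsi & Raghavendra (2017), in its standard bounded-occurrence form.

## 3 Method

### 3.1 A finite moment criterion

On each dyadic cube of side $2^{-\ell}$, take the monomials of degree at most $\lceil\zeta\rceil-1$ in coordinates rescaled to $[0,1]$, and extend them by zero. Denote these functions by $e_{\ell,i}$, in either dimension. They satisfy $\sum_i|e_{\ell,i}|\lesssim1$ for each $\ell$.

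Let $w_\ell=2^{-\lceil\ell\zeta\rceil}$. By Lemma E.1, there is a constant $C_0$ such that every $v$ in either Hölder ball has integer *digits* $|b_{\ell,i}|\le C_0$ with

$$v_j=\sum_{\ell\le j}w_\ell\sum_i b_{\ell,i}e_{\ell,i},\qquad \|v-v_j\|_\infty\le C_0w_j\quad(j\ge0).\tag{1}$$

Set $J=\lceil\log_2n/(d_{\max}+2\zeta)\rceil$, so that $w_J\asymp\varepsilon_n$ and $2^{Jd_{\max}}\asymp n\varepsilon_n^2$.

A *cell* is a level-$J$ cube in $[0,1]^d$. An *option* for a cell is the restriction to that cell of any sum $v_J$ with digits bounded by $C_0$, clipped to $[-B_0,B_0]$. Only $O(J)$ digits affect a cell, so it has $n^{O(1)}$ options.

Define the empirical moment vector and its norm by

$$\widehat Q(f)=\big(P_n\{\vartheta_f\,e_{\ell,i}(Z)\}\big)_{\ell\le J,\,i},\qquad \|t\|_*=\sum_{\ell\le J}w_\ell\|t_\ell\|_1 .$$

The level-$\ell$ part $t_\ell$ has $K_\ell\asymp2^{\ell p}$ coordinates. Put $\overline K_\ell=K_0+\dots+K_\ell$. Let $Q(f)$ be the population version of $\widehat Q(f)$, and let $\widehat Q_c(u)$ be the contribution of the observations in cell $c$ under option $u$.

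### 3.2 IV mean regression

Solve the linear program

$$\min_y\ \Big\|\sum_c\sum_u y_c(u)\,\widehat Q_c(u)\Big\|_*,\tag{2}$$

where each $y_c$ is a probability vector on the options of $c$. On cell $c$, return $\widehat f=\sum_uy_c(u)\,u$.

### 3.3 IV expectile and quantile regression

Program (2) remains linear for a nonlinear score, but averaging the options no longer preserves their moments. We must choose one option at each point. Let

$$J_X=\min\{J,\lfloor d^{-1}\log_2L_n\rfloor\},\qquad J_Z=\min\{J,\lfloor p^{-1}\log_2L_n\rfloor\}.$$

Enumerate the $2^{O(L_n)}$ choices of structural digits up to level $J_X$. For each choice, keep only the options having those digits, and let $\bar f$ be the clipped sum whose remaining digits are zero. Subtract the contribution of $\bar f$ from all moment vectors, and generate candidates in two ways.

1. **Rounding.** Solve (2), with its original objective, over the retained options. Sort the distinct regressor values lexicographically within each cell. Lemma C.2 assigns one option to each value, with few changes along this order. Give any other point the option of the preceding sample value in its cell, or of the first one if none precedes it. Empty cells use $\bar f$.

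2. **Dynamic programming.** Apply Lemma C.3 at level $J_Z$ to the sets $\{\widehat Q_c(u)-\widehat Q_c(\bar f)\}_u$. It returns a list of functions having one option per cell.

The estimator is a candidate with the smallest $\|\widehat Q(f)\|_*$. It is deterministic and does not use $\omega$.

## 4 THEORETICAL ANALYSIS

### 4.1 Risk bounds under a time budget

Define $\Delta(0)=0$ and, for $\omega>0$,

$$\Delta(\omega)=\begin{cases}\omega^{\zeta/p},&\zeta<p,\\ \omega\log(e/\omega),&\zeta=p,\\ \omega,&\zeta>p.\end{cases}$$

**Theorem 4.1 (Upper bounds).**

1. *For $s=m$, the estimator of Section 3.2 runs in polynomial time and satisfies $\mathfrak R_n(\widehat f,1)\lesssim\varepsilon_n\log n$.*

2. *For $s\in\{e,q\}$ and any budget $L_n$, the estimator of Section 3.3 has that budget. Simultaneously for all $\omega\in[0,1]$,*
$$\mathfrak R_n(\widehat f,\omega)\lesssim\varepsilon_n\log n+L_n^{-\zeta/d}\min\{L_n^{-\zeta/p},\,\Delta(\omega)\}.\tag{3}$$

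The second term in (3) vanishes for atomless regressors. The theorem uses no complexity assumption, and its proof does not use uniqueness of $f_0$.

### 4.2 Computational lower bounds

Put

$$\Phi(L,\omega)=L^{-\zeta/d-\zeta/p}\,\{\min(1,L\omega)\}^{\min(1,\zeta/p)}.$$

**Theorem 4.2 (Lower bounds).** *Let $s=q$ and $M_0\ge1$, or let $s=e$, $\tau\ne1/2$, and $K_Y$ be sufficiently large in terms of $B_0$ and $\tau$. Let $1/\omega_n\in\{1,\dots,n\}$ be computable in time $n^{O(1)}$.*

1. *Under Assumption 2.2, every estimator with budget $L_n$ satisfies*
$$\limsup_{n\to\infty}\ \mathfrak R_n(\widehat f,\omega_n)/\Phi(L_n,\omega_n)>0.$$

2. *Under Assumption 2.2, every estimator with budget $L_n$ whose output always belongs to $\mathcal F^*$ satisfies*
$$\limsup_{n\to\infty}\ L_n^{\zeta/d+\zeta/p}\,\mathfrak R_n(\widehat f,0)>0.$$

3. *If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time estimator satisfies $\mathfrak R_n(\widehat f,\omega_n)=O\big(n^{-\theta}\omega_n^{\min(1,\zeta/p)}\big)$ for any $\theta>0$.*

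Part 1 matches the second term of (3) up to constants whenever $\zeta<p$ or $\omega_n\ge1/L_n$. In the remaining case a gap persists. It is a factor of order at most $L_n^{\zeta/p-1}$ if $\zeta>p$, and $\log n$ if $\zeta=p$. For polynomial time, this gap is polylogarithmic.

Part 2 shows that an efficient estimator must be allowed to leave the Hölder ball in order to benefit from an atomless regressor.

### 4.3 Consequences for the common rate

Call a rate *optimal* if it is attained and no estimator in the stated class has risk of smaller order.

**Corollary 4.3.** *Take the score and constants as in Theorem 4.2.*

1. *Under Assumption 2.2, the optimal polynomial-time rate over $\mathcal P_s(1)$ is $(\log n)^{-\zeta/d-\zeta/p}$. For $\theta>0$, the rate $\varepsilon_n$ is attainable up to logarithms in time $\exp\{O(n^\theta)\}$ if and only if*
$$\theta\ge\frac{dp}{(d+p)(d_{\max}+2\zeta)}.$$

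2. *Some polynomial-time estimator has a polynomial rate over $\mathcal P_s(1)$ if and only if $\mathrm{NP}\subseteq\mathrm{BPP}$.*

3. *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and $\omega_n=1/\lceil n^\nu\rceil$ for a rational $\nu\in[0,1]$. The rate $\varepsilon_n$ is attainable over $\mathcal P_s(\omega_n)$ in polynomial time, up to logarithms, if and only if*
$$\nu\ge\frac{\max(\zeta,p)}{d_{\max}+2\zeta}.$$
*Below this threshold, the best polynomial-time rate exponent is $\nu\min(1,\zeta/p)$.*

For example, let $d=p=\zeta=1$ and assume Gap-ETH. The source paper's rate is $n^{-1/3}$, whereas the optimal polynomial-time rate is $(\log n)^{-2}$. The former is recovered either by allowing time $\exp\{O(n^{1/6})\}$ or by bounding the atoms by $n^{-1/3}$. Neither exponent can be reduced.

## 5 Conclusion

The source paper's moment-risk bound can be attained efficiently for means, and for the nonlinear scores when the regressor has sufficiently small atoms. Under standard complexity assumptions, it cannot be attained efficiently in general.

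The lower bounds are worst-case statements along a subsequence of sample sizes, and the hard law depends on $n$. We do not claim that $\varepsilon_n$ is statistically optimal or that our estimator is close to $f_0$ in $L^2(P_X)$. The exact order for $\zeta\ge p$ and $\omega_n\ll1/L_n$ remains open.

# APPENDIX

## A RELATED WORK

Horowitz & Lee (2007), Chen & Pouzo (2012), and Feng et al. (2026) give statistical guarantees for nonparametric IV quantile estimators. Dikkala et al. (2020) analyze adversarial estimators of conditional moment models. Our model and loss are those of Anonymous (2027).

The closest computational result is that of Zhu (2018): both exact and constant-factor minimization of the linear IV quantile criterion are NP-hard. Zhu then obtains statistically efficient estimates by correcting an initial value near the truth. Chen & Lee (2018) use mixed-integer programming, and Kaido & Wüthrich (2021) decompose the parametric problem into convex subproblems. Theorem 4.2 instead bounds the population risk of every bounded, time-limited estimator, on correctly specified data in fixed dimension.

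Several ingredients are classical. Removing randomization under atomless laws goes back to Lyapunov's convexity theorem and Dvoretzky et al. (1951). Chamon et al. (2023) use this convexity in constrained learning, and Cotter et al. (2019) relate the error of derandomizing a classifier to point masses. The vertex argument in Lemma C.2 is that of the Shapley–Folkman lemma (Starr, 1969) and Beck & Fiala (1981). Its halving step comes from Alon & Graur (2021).

Lemma C.3 is a trimmed dynamic program in the tradition of Ibarra & Kim (1975). Its analysis uses randomized rounding (Raghavan & Thompson, 1987) to prevent trimming errors from accumulating. Expansion (1) is a form of the entropy construction of Kolmogorov & Tikhomirov (1959). Encoding Boolean variables by absolute-value equations follows Mangasarian (2007).

## B DEFINITIONS

**Hölder classes.** Let $k=\lceil\zeta\rceil-1$. The Hölder norm is the largest sup norm of a derivative of order at most $k$, plus the largest $(\zeta-k)$-Hölder seminorm of a derivative of order $k$. The class $\mathcal H^\zeta(\cdot,B_0)$ is the ball of radius $B_0$. It contains every signed sum of copies of a fixed smooth bump, supported in disjoint cubes of side $h\le1$, provided their height is at most a small constant times $h^\zeta$. Dyadic cubes are half-open, except along the upper faces of the unit cube.

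**Access to the data.** Algorithms are randomized Turing machines. They may read binary digits of the input numbers, and compare an input exactly with another input or with a rational. The sample and the random tape together determine the whole function $\widehat f$.

**Finite precision.** The estimators of Section 3 evaluate scores and polynomials after truncating the data to $\lceil A\log n\rceil$ binary places and clipping $Y$ to $[-n,n]$. Sorting and cube membership use the exact data. Options and monomials are $n^{O(1)}$-Lipschitz on their cubes. Hence, for a large constant $A$, the expectation of each level of $\widehat Q(f)$ changes by $O(1/n)$ in $\ell_1$, uniformly over the functions used. For quantiles, the score changes only if $|Y-f(X)|\le1/n$, which has probability $O(1/n)$.

Truncation does not affect the counting in Lemma C.1, and the envelope in Appendix D.4 remains valid after doubling its radius. We therefore suppress it in the notation.

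## C PROOF SKETCH

### C.1 Proof strategy

The upper bound separates approximation, statistical, and optimization errors. Enumerating coarse digits places $f_0$ in a tube of radius about $L_n^{-\zeta/d}$. Within that tube, dynamic programming gains the factor $L_n^{-\zeta/p}$. Rounding gains the factor $\Delta(\omega)$, because it disturbs the level-$\ell$ moments at only $O(2^{\ell p})$ regressor values.

The lower bound stores $N$ Boolean variables in bumps of height $N^{-\zeta/d}$ and assigns one equation to each instrument value. At an atom of $X$, an estimator must commit to a single value, so it cannot imitate a mixture of truth values. Small atoms are obtained by replicating the instance or by reducing its probability.

### C.2 Formal component bounds

Let $\mathcal S_n$ consist of the functions obtained by cutting the cells, in lexicographic order, at no more than $\overline K_J\lceil\log_2n\rceil$ points in total, and using one option on each piece.

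**Lemma C.1 (Statistical error).** *The variable $\mathcal E_{\rm sta}=\sup_{f\in\mathcal S_n}\|\widehat Q(f)-Q(f)\|_*$ satisfies $\mathbb E\mathcal E_{\rm sta}\lesssim\varepsilon_n\log n$, uniformly over $\mathcal P_s(1)$.*

In the next two lemmas, vectors are rational and have the level structure of $\widehat Q$.

**Lemma C.2 (Rounding with few cuts).** *Suppose at most $n$ items are distributed among the cells and ordered within each cell. Under option $u$, item $j$ contributes a vector $v_j(u)$ with $\|v_j(u)_\ell\|_1\le\mu_j$ for all $\ell$. Given rational probability vectors $y_c$, let*

$$t=\sum_c\sum_{j\in c}\sum_uy_c(u)v_j(u).$$

*In polynomial time one can choose options $u_j$, with at most $\overline K_J\lceil\log_2n\rceil$ changes within cells in total, such that for every $\ell$*

$$\Big\|\sum_jv_j(u_j)_\ell-t_\ell\Big\|_1\le2\min\Big\{\sum_j\mu_j,\ \overline K_\ell\max_j\mu_j\Big\}.$$

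**Lemma C.3 (Covering a Minkowski sum).** *Let $S_1,\dots,S_G$ be finite nonempty sets with $\|v_\ell\|_1\le\mu_c$ for all $v\in S_c$ and all $\ell$. Put $W=\sum_c\mu_c$ and let $j\le J$. In time $2^{O(2^{jp})}$ times a polynomial in the input length, one can list selections $(v_c\in S_c)_{c\le G}$ such that every point of $S_1+\dots+S_G$ is within $CWw_j$, in $\|\cdot\|_*$, of the sum of a listed selection. The constant $C$ does not depend on $G$.*

**Lemma C.4 (Hard laws).** *Fix $D$ and $\gamma$, and take the score and constants as in Theorem 4.2. There is $c>0$ with the following property. Given a 3-CNF formula with $N$ variables, each in at most $D$ clauses, with $N$ large, and an integer $1/\omega$, one can construct a law $P$ in time $(N/\omega)^{O(1)}$ such that:*

*(a) If the formula is satisfiable, then $\mathbb E_P\mathcal L_P(\widehat f)\le\mathfrak R_n(\widehat f,\omega)$ for every estimator and every $n$.*

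*(b) If $|f|\le B_0$ and $\mathcal L_P(f)<c\,\Phi(N,\omega)$, an assignment violating fewer than $\gamma N$ clauses can be found in time $(N/\omega)^{O(1)}$, using evaluations of $f$ accurate to $cN^{-\zeta/d}$.*

*There is also a law, constructible in time $N^{O(1)}$, for which (a) holds with $\omega=0$ and (b) holds with $\omega=1$ for all $f\in\mathcal F^*$. Both laws are finite rational mixtures of products of rational point masses and uniform laws on dyadic intervals.*

## D PROOFS

### D.1 Proof of the statistical-error bound

*Proof of Lemma C.1.* A function in $\mathcal S_n$ has $O(2^{Jd}+\overline K_J\log n)=O(n\varepsilon_n^2\log n)$ pieces. On a fixed sample, each cut and each option has $n^{O(1)}$ possibilities. Thus $\mathcal S_n$ has at most $\exp(Cn\varepsilon_n^2\log^2n)$ restrictions to the sample.

The $\ell_1$ error at level $\ell$ is the largest deviation of $P_n-P$ over the functions

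$$\vartheta_f\sum_i\sigma_ie_{\ell,i}(Z),\qquad f\in\mathcal S_n,\quad\sigma\in\{\pm1\}^{K_\ell}.$$

Their envelope is a constant for quantiles and $C(1+|Y|)$ otherwise, so it has a bounded second moment. Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected deviation by

$$C\{(n\varepsilon_n^2\log^2n+K_\ell)/n\}^{1/2}\lesssim\varepsilon_n\log n.$$

Multiply by $w_\ell$ and sum over $\ell$. □

### D.2 Proof of the rounding bound

*Proof of Lemma C.2.* Maintain a partition of the items into consecutive blocks, with a probability vector on the options of each block. Start with the cells and the vectors $y_c$. Call a block *mixed* if its vector has at least two positive entries. A block that is not mixed is never changed again.

A *reduction at level $\ell$* is the following operation. Consider all probability vectors on the mixed blocks for which the total contribution agrees with $t$ at levels $0,\dots,\ell$, and move to a vertex of this polytope. If there are $G'$ mixed blocks, the polytope is defined by nonnegativity and $G'+\overline K_\ell$ equations. A vertex therefore has at most $G'+\overline K_\ell$ positive entries. Each block needs one, so at most $\overline K_\ell$ blocks remain mixed.

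Repeat the following $\lceil\log_2n\rceil$ times: reduce at level $J$, then halve every mixed block having more than one item, giving both halves its probability vector. The total remains $t$, and each round adds at most $\overline K_J$ cuts. At the end, every mixed block is a single item.

Now reduce at levels $J,J-1,\dots,0$ in turn, and give each remaining mixed item an arbitrary option. The current point is feasible for every reduction. Just after the reduction at level $\ell$, the level-$\ell$ total equals $t_\ell$, and at most $\overline K_\ell$ items can still change. Item $j$ can move this total by at most $2\mu_j$, which proves the bound.

Each linear program has coefficients given by sums of the original data. All of them therefore have polynomial bit length. □

### D.3 Proof of the covering bound

*Proof of Lemma C.3.* Take each $\mu_c$ as small as possible, so that it is computable from the input. The case $W=0$ is trivial; otherwise rescale to $W=1$. Levels above $j$ contribute at most $2\sum_{\ell>j}w_\ell\lesssim w_j$ to the distance between two sums, so we discard them.

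For $\ell\le j$, put

$$h_\ell=2^{j-\ell},\qquad \delta_\ell=\frac{w_j}{h_\ell w_\ell},\qquad a_\ell=\frac{\delta_\ell^2}{h_\ell K_\ell},\qquad |v|^2=\sum_{\ell\le j}K_\ell\delta_\ell^{-2}\|v_\ell\|_2^2.$$

Cauchy–Schwarz gives $\|v_\ell\|_1\le\delta_\ell|v|$, and hence $\|v\|_*\le2w_j|v|$.

Let $\Gamma$ be the set of vectors $\xi$ with $\xi_\ell\in a_\ell\mathbb Z^{K_\ell}$ and $\|\xi_\ell\|_1\le8h_\ell$ for all $\ell\le j$. For $A\ge1$, the $\ell_1$ ball of radius $AK$ in $\mathbb R^K$ contains at most $(CA)^K$ integer points. At level $\ell$ we have $A=8h_\ell^2\delta_\ell^{-2}=2^{O(j-\ell+1)}$. Consequently

$$\log|\Gamma|\lesssim\sum_{\ell\le j}K_\ell(j-\ell+1)\lesssim2^{jp}.$$

*Algorithm.* Put $A_0=\{0\}$ and $r_0\equiv0$. For $c=1,\dots,G$ and $\xi\in\Gamma$, let $r_c(\xi)$ be a point of $A_{c-1}+S_c$ nearest to $\xi$ in $|\cdot|$. Set $A_c=\{r_c(\xi):\xi\in\Gamma\}$, and store with each point a selection that produces it. Return the selections for $A_G$. Step $c$ needs at most $|\Gamma|^2|S_c|$ distance evaluations.

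*Analysis.* Fix $t=\sum_cv_c$ with $v_c\in S_c$. Round each coordinate of each $v_c$ independently and without bias to an adjacent lattice point, obtaining $\widetilde v_c$. A number $x$ rounded in this way with spacing $a$ satisfies $\mathbb E|\widetilde x|=|x|$ and $\mathbb E(\widetilde x-x)^2\le a|x|$. Therefore

$$\mathbb E\|(\widetilde v_c)_\ell\|_1\le\mu_c,\qquad \mathbb E|\widetilde v_c-v_c|^2\le\mu_c\sum_{\ell\le j}h_\ell^{-1}\le2\mu_c.$$

Let $\xi_c=\widetilde v_1+\dots+\widetilde v_c$, and let $\Omega_c$ be the event that $\xi_0,\dots,\xi_c\in\Gamma$. Markov's inequality, applied to $\sum_c\|(\widetilde v_c)_\ell\|_1$ at each level, gives

$$\mathbb P(\Omega_G)\ge1-\sum_{\ell\le j}(8h_\ell)^{-1}\ge3/4.$$

Define $T_c=|r_c(\xi_c)-\xi_c|^2$ on $\Omega_c$, and $T_c=0$ otherwise. Since $r_{c-1}(\xi_{c-1})+v_c$ competes in the definition of $r_c(\xi_c)$,

$$T_c\le\mathbf 1_{\Omega_{c-1}}\big|\{r_{c-1}(\xi_{c-1})-\xi_{c-1}\}+(v_c-\widetilde v_c)\big|^2.$$

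The last increment is centered and independent of the earlier roundings. The cross term therefore has mean zero, and $\mathbb ET_c\le\mathbb ET_{c-1}+2\mu_c$. It follows that $\mathbb ET_G\le2$. Independence also gives $\mathbb E|\xi_G-t|^2\le2$.

With probability at least $1/4$, the event $\Omega_G$ occurs and both squared distances are at most $8$. The deterministic set $A_G$ thus contains a point within $2\sqrt8$ of $t$ in $|\cdot|$, and hence within $12w_j$ in $\|\cdot\|_*$. □

### D.4 Proof of the upper bounds

*Proof of Theorem 4.1.* For functions bounded by $B_0$, condition 2 of Definition 2.1 gives $\mathbb E|\vartheta_f|\lesssim1$ and $\mathbb E|\vartheta_f-\vartheta_{f'}|\lesssim\|f-f'\|_\infty$. Expanding the critic by (1), and using $Q(f_0)=0$, we obtain

$$\mathcal L(f)\lesssim\|Q(f)\|_*+\varepsilon_n,\qquad \|Q(f)\|_*\lesssim\|f-f_0\|_\infty.$$

Let $f^*$ be the clipped level-$J$ expansion of $f_0$. It has one option per cell, and $\|Q(f^*)\|_*\lesssim\varepsilon_n$. For $\widehat f\in\mathcal S_n$, it follows that

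$$\mathcal L(\widehat f)\lesssim\varepsilon_n+\mathcal E_{\rm sta}+\mathcal E_{\rm opt},\qquad \mathcal E_{\rm opt}=\big(\|\widehat Q(\widehat f)\|_*-\|\widehat Q(f^*)\|_*\big)_+.\tag{4}$$

*Mean score.* The estimator is a convex combination of functions having one option per cell. Both $Q$ and $\widehat Q$ are affine, so its statistical error is at most $\mathcal E_{\rm sta}$ and (4) still holds. The function $f^*$ is feasible in (2), so $\mathcal E_{\rm opt}=0$. Lemma C.1 proves part 1.

*Expectile and quantile scores.* All candidates belong to $\mathcal S_n$. Lemmas C.2 and C.3 give the running time $2^{O(L_n)}n^{O(1)}=2^{O(L_n)}$.

Consider the coarse digits of $f_0$. Their function $\bar f$ is nonrandom, and the retained options include those of $f^*$. Every retained option is within $\rho$ of $\bar f$, where

$$\rho=Cw_{J_X}\lesssim L_n^{-\zeta/d}+\varepsilon_n.$$

Thus $|\vartheta_u-\vartheta_{\bar f}|\le H$, where $H=2\rho$ for expectiles and $H=\mathbf 1\{|Y-\bar f(X)|\le\rho\}$ for quantiles. In both cases $0\le H\lesssim1$ and $\mathbb E(H\mid X)\lesssim\rho$. Set

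$$U=P_nH,\qquad V=\max_xP_n[H\mathbf 1\{X=x\}].$$

Then $\mathbb EU\lesssim\rho$, and Lemma E.2 gives $\mathbb EV\lesssim\rho\omega+n^{-1}\log n$.

At each level, the centered contribution of a set $A$ of regressor values has $\ell_1$ norm at most $CP_n[H\mathbf 1\{X\in A\}]$. Lemma C.3 therefore supplies a candidate whose moment vector is within $CUw_{J_Z}$ of $\widehat Q(f^*)$. Hence

$$\mathbb E\mathcal E_{\rm opt}\lesssim\rho\,w_{J_Z}\lesssim L_n^{-\zeta/d-\zeta/p}+\varepsilon_n.\tag{5}$$

The value of the restricted program (2) is at most $\|\widehat Q(f^*)\|_*$. Apply Lemma C.2 with the distinct sample values of $X$ as items. Since the minimum is concave,

$$\mathbb E\mathcal E_{\rm opt}\lesssim\sum_{\ell\le J}w_\ell\min\{\mathbb EU,2^{\ell p}\mathbb EV\}\lesssim\rho\sum_{\ell\ge0}2^{-\ell\zeta}\min(1,2^{\ell p}\omega)+\frac{2^{Jp}\log n}{n}.$$

Splitting the series at $2^{\ell p}\asymp1/\omega$ shows that it is $O(\Delta(\omega))$. The last term is $O(\varepsilon_n^2\log n)$. As $\Delta$ is bounded,

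$$\mathbb E\mathcal E_{\rm opt}\lesssim L_n^{-\zeta/d}\Delta(\omega)+\varepsilon_n.\tag{6}$$

Combining (4)–(6) with Lemma C.1 proves (3). □

### D.5 Construction of the hard laws

*Proof of Lemma C.4.*

**Boolean equations.** Encode truth values by $\pm1$. Repeat literals if necessary so that every clause has three, and give each clause two new slack variables. A clause is satisfied exactly when its slacks can be chosen so that its three literals and two slacks sum to $1$. If it is violated, this sum is at most $-1$. There are $O(N)$ variables and clauses in all.

**Regressor values.** Choose disjoint dyadic cubes of side $\asymp N^{-1/d}$: one for each of the two literals of every variable, and one spare cube. In each literal cube, place a copy of a smooth bump that equals $1$ on the concentric cube of half the side. Take a rational $\lambda\asymp N^{-\zeta/d}$ small enough that every sum of these bumps with coefficients $\pm\lambda$ belongs to $\mathcal F^*$.

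Let $R=\lceil1/(N\omega)\rceil$ if $\zeta\le p$, and $R=1$ otherwise. Choose $R$ distinct dyadic points in the interior of the flat part of each bump. The $r$th point represents that literal in *copy* $r$.

**Instrument values.** Each copy has two instrument values per variable and one per clause. Call their number $E$, so that $E\asymp N$. Place these $RE$ values, and one spare value, at the centers of distinct dyadic cubes of side $\asymp(RN)^{-1/p}$. Give each of the $RE$ values probability

$$\pi=\min\{1/(RE),\ \omega/(D+2)\},$$

and give the remaining probability to the spare value.

Given $Z$, the variables $X$ and $Y$ are independent, with the following laws. Lemma E.3 supplies the outcome laws and the constants $\kappa>0$ and $\eta\ne0$.

| Instrument value | $X$ is uniform on | $\mathbb E\vartheta^s(Y-t)$ for $\lvert t\rvert\le B_0$ |
|---|---|---|
| First value of a variable | its two literals in that copy | $-\kappa t$ |
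| Second value of a variable | its two literals in that copy | $-\kappa t+\eta(\lvert t\rvert-\lambda)$ |
| Value of a clause | its three literals and two slacks in that copy, with multiplicity | $-\kappa(t-\lambda/5)$ |
| Spare value | $1/\omega$ dyadic points in the spare cube | $-\kappa t$ |

This defines $P$. Each literal point occurs under at most $D+2$ instrument values, so every atom of $X$ has mass at most $\omega$.

**Proof of (a).** Take a satisfying assignment and suitable slacks. Let $f_0$ be the sum of the bumps, each multiplied by $\lambda$ times the truth value of its literal. The table shows that $M(f_0)=0$. Thus $P$ meets all conditions of Definition 2.1 except possibly uniqueness.

Let $\iota$ be a Borel injection of $[0,1]^d$ into $[0,1]^p$ that avoids the finitely many instrument values used above. Define $P'$ by drawing $X\sim P_X$ and setting $Z=\iota(X)$ and $Y=f_0(X)+\epsilon$. Here $\epsilon$ is independent and has the outcome law of the first row.

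The function $t\mapsto\mathbb E\vartheta^s(\epsilon-t)$ is nonincreasing and equals $-\kappa t$ near zero, so it vanishes only at zero. For every $\alpha\in(0,1)$, the law $(1-\alpha)P+\alpha P'$ therefore identifies $f_0$ and belongs to $\mathcal P_s(\omega)$. All scores involved are bounded, so for fixed $n$ the expected risk under this law tends to that under $P$ as $\alpha\to0$. This proves (a).

**Proof of (b).** Fix a copy $r$. For a variable $j$, let $u$ and $v$ be the values of $f$ at its positive and negative literals. The two associated values of $M(f)$ are

$$-\frac\kappa2(u+v),\qquad -\frac\kappa2(u+v)+\frac\eta2(|u|+|v|-2\lambda).$$

Let $A_j$ be the sum of their absolute values. Then $|u+v|\lesssim A_j$ and $\big||u|-\lambda\big|\lesssim A_j$.

Set the truth value $\sigma_j$ to the sign of an evaluation of $u$ accurate to $\lambda/2$, breaking ties arbitrarily. This sign can differ from that of $u$ only if $|u|\le\lambda/2$. In either case, $|u-\lambda\sigma_j|\le3\big||u|-\lambda\big|$. Hence

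$$|u-\lambda\sigma_j|+|v+\lambda\sigma_j|\lesssim A_j.$$

Suppose this assignment violates a clause with instrument value $z$. Its five truth values sum to at most $-1$, whereas the five values of $f$ sum to $\lambda-5M(f)(z)/\kappa$. Therefore $\lambda\lesssim|M(f)(z)|+\sum_jA_j$, where the sum runs over the clause's variables and slacks.

Let $V_r$ be the number of violated clauses. Summing over them and using bounded occurrence gives

$$\lambda V_r\lesssim\sum_{z\text{ in copy }r}|M(f)(z)|.\tag{7}$$

Around each instrument value $z$, place a critic bump of height $\asymp(RN)^{-\zeta/p}$ with the sign of $M(f)(z)$. Their sum belongs to $\mathcal G^*$. By (7),

$$\mathcal L_P(f)\gtrsim(RN)^{-\zeta/p}\,\pi\lambda\sum_{r=1}^RV_r.$$

If every $V_r\ge\gamma N$, the right-hand side is at least a constant times

$$N^{-\zeta/d}(RN)^{-\zeta/p}\min(1,RN\omega)\asymp\Phi(N,\omega),$$

by the choice of $R$. For small $c$, the hypothesis of (b) thus forces $V_r<\gamma N$ for some $r$. Decode all copies and return the best assignment.

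**The atomless variant.** Start from the construction with $\omega=1$, so that $R=1$. Replace each regressor point by the uniform law on a dyadic cube of side $2^{-N}$ containing it. For large $N$, these cubes lie where $f_0$ is constant. The proof of (a) then applies with $\omega=0$.

Every $f\in\mathcal F^*$ varies by $O(2^{-N\min(\zeta,1)})=o(\lambda)$ on each such cube. The right-hand side of (7) therefore changes by $o(\lambda N)$, and (b) follows after reducing $c$. □

### D.6 Proofs of the lower bounds and their consequences

*Proof of Theorem 4.2.* For part 1, suppose an estimator with budget $L_n$ has risk $o\{\Phi(L_n,\omega_n)\}$. Fix a small rational $\delta>0$. Given a Gap-3SAT instance with $N$ variables, let $n$ be the least integer with $L_n\ge\delta N$. For large $N$,

$$\delta N\le L_n\le2\delta N,\qquad n\le2^{2\delta N},\qquad \Phi(L_n,\omega_n)\le C_\delta\,\Phi(N,\omega_n).$$

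Construct the law of Lemma C.4 with $\omega=\omega_n$, and simulate $n$ observations. The rational mixture weights can be sampled in polynomial time with total variation error $o(1)$ for the whole sample. Digits of uniform variables are generated on demand. Each comparison needs a bounded expected number of new digits, so imposing a time limit adds only an $o(1)$ failure probability.

Run the decoder of Lemma C.4(b) on $\widehat f$, using the same sample and random tape for all evaluations. The accuracy $2^{-L_n}=o(N^{-\zeta/d})$ suffices. Accept if the decoded assignment violates fewer than $\gamma N$ clauses.

A negative instance is never accepted. For a satisfiable instance, Lemma C.4(a) gives $\mathbb E_P\mathcal L_P(\widehat f)=o\{\Phi(N,\omega_n)\}$. By Markov's inequality and Lemma C.4(b), the instance is accepted with probability $1-o(1)$. The running time is $2^{C\delta N}N^{O(1)}$, with $C$ independent of $\delta$. A small enough $\delta$ contradicts Assumption 2.2.

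Part 2 follows from the same argument with the atomless variant of Lemma C.4.

For part 3, suppose the stated rate is attained. Take $n=N^A$ for an integer $A$ with $A\theta>\zeta/d+\zeta/p$. Since

$$\Phi(N,\omega_n)\ge N^{-\zeta/d-\zeta/p}\,\omega_n^{\min(1,\zeta/p)},$$

the risk is again $o\{\Phi(N,\omega_n)\}$. The same reduction now solves an NP-hard problem in randomized polynomial time. □

*Proof of Corollary 4.3.* Part 1 follows from Theorems 4.1(2) and 4.2(1) with $\omega_n=1$. Use the budgets $\lceil\log_2n\rceil$ and $\lceil n^\theta\rceil$; rational $\theta$ suffice by monotonicity.

In part 2, necessity is Theorem 4.2(3) with $\omega_n=1$. Conversely, minimizing $\|\widehat Q(f)\|_*$ over functions with one option per cell is an NP optimization problem with input length $n^{O(1)}$. If $\mathrm{NP}\subseteq\mathrm{BPP}$, binary search and self-reduction solve it in polynomial time with failure probability at most $1/n$. On success $\mathcal E_{\rm opt}=0$, and on failure the risk is bounded. Inequality (4) gives the rate $\varepsilon_n\log n$.

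Part 3 follows from Theorems 4.1(2) and 4.2(3), by comparing $\nu\min(1,\zeta/p)$ with $\zeta/(d_{\max}+2\zeta)$. □

## E AUXILIARY RESULTS

**Lemma E.1 (Dyadic expansion).** *There is an integer $C_0$, depending only on $\zeta$, $B_0$, and the dimensions, for which (1) holds.*

*Proof.* Put $v_{-1}=0$. On each level-$j$ cube, $v$ is within $Cw_j$ of a Taylor polynomial $T$ of degree at most $\lceil\zeta\rceil-1$. Expand $T-v_{j-1}$ in the rescaled monomials, round its coefficients to multiples of $w_j$, and add the result to $v_{j-1}$. This defines $v_j$ and gives $\|v-v_j\|_\infty\le C'w_j$, where $C'$ does not depend on the previous error.

Since $w_{j-1}\lesssim w_j$ for $j\ge1$, and $\|v\|_\infty\le B_0$, the polynomial $T-v_{j-1}$ has sup norm $O(w_j)$ on its cube. Equivalence of norms on polynomials of bounded degree then bounds the digits. □

**Lemma E.2 (Largest empirical atom).** *Let $(X_i,H_i)_{i\le n}$ be i.i.d., with $0\le H\le1$ and $\mathbb E(H\mid X)\le\rho\le1$. If the atoms of $X$ have mass at most $\omega$, then*

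$$\mathbb E\max_x\sum_iH_i\mathbf 1\{X_i=x\}\le1+2n\rho\omega+\log(1+2n).$$

*Proof.* Almost surely, a value that is not an atom is not repeated, so it contributes at most $1$. For an atom $x$ of mass $p_x$, denote the sum by $T_x$. Since $e^t\le1+2t$ on $[0,1]$,

$$\mathbb Ee^{T_x}-1\le e^{2n\rho p_x}-1\le2np_xe^{2n\rho\omega}.$$

Summing over the atoms gives $\mathbb E\exp(\max_xT_x)\le1+2ne^{2n\rho\omega}$. Jensen's inequality completes the proof. □

**Lemma E.3 (Outcome laws).** *Let $s=q$, or let $s=e$ with $\tau\ne1/2$. There are rational constants $\kappa>0$ and $\eta\ne0$ such that, for every rational $a$ sufficiently close to zero and every $b\in\{0,\eta\}$, some law satisfies*

$$\mathbb E\vartheta^s(Y-t)=a-\kappa t+b|t|\qquad(|t|\le B_0).$$

*Its support is bounded in terms of $B_0$ and $\tau$. For $s=q$, it is a rational mixture of uniform laws on unit intervals and has density at most $1$. For $s=e$, it has at most four rational atoms, with rational masses.*

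*Proof.* Let $B=\lceil B_0\rceil$.

For quantiles, take $\kappa=\min(\tau,1-\tau)/(4B)$, $\eta=\kappa/2$, and $|a|\le\kappa$. The function $F(t)=\tau-a+\kappa t-b|t|$ is increasing on $[-B,B]$ and takes values in $(0,1)$ there. Extend it linearly to $0$ at $-B-1$ and to $1$ at $B+1$. This is the required distribution function.

For expectiles, take $\kappa=1$ and $\eta=\tau-1/2$. For $|r|\le1/4$, let $Y'$ take the values

$$-\frac{2B}{1-\tau},\quad\frac B\tau,\quad\frac{3B}\tau\qquad\text{with probabilities}\qquad\frac12,\quad\frac14-r,\quad\frac14+r.$$

For $|t|\le B$, direct evaluation gives $\mathbb E\vartheta^e(Y'-t)=4Br-t$. This settles the case $b=0$.

For $b=\eta$, let $Y$ equal $0$ or $Y'$ with probability $1/2$ each. Since $\vartheta^e(-t)=-t+2\eta|t|$, we obtain $\mathbb E\vartheta^e(Y-t)=2Br-t+\eta|t|$. In both cases, a suitable $r$ gives any $|a|\le1/2$. □
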